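\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\ds}{\mathit{dnf-size}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{Tight Bounds on the Number of Terms Needed to\\ PAC-Learn $k$-Term DNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $k$, the seed covering method PAC-learns $k$-term DNF in polynomial time, using DNF hypotheses with $O(n^{k-1})$ terms. We prove that this exponent is optimal for every $k\ge 2$: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm can use $n^{k-1-\gamma}$ terms, for any $\gamma>0$. No lower bound of the form $n^{\Omega(1)}$ appears to have been known for any fixed $k$. We also show that PAC-learning $\log n$-term DNF with DNF hypotheses takes time $n^{\Theta(\log n)}$, unless NP has randomized quasipolynomial-time algorithms.
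\end{abstract}

\section{Introduction}

In 1988, Pitt and Valiant showed that it is NP-hard to PAC-learn $k$-term DNF using $k$-term DNF hypotheses~\cite{PV88}, although the class is easy to learn using CNF hypotheses~\cite{Val84}. Blum and Singh then found that DNF hypotheses also work, if they may have more terms than the target~\cite{BS90}. Hellerstein, Kletenik, Sellie and Servedio recast that algorithm in terms of {\em seeds}, which are short conjunctions on which a sample looks like a single monomial~\cite{HKSS}. A sample of a $k$-term DNF has a seed with at most $k-1$ literals, and their seed covering method spends one term per seed. The hypothesis therefore has $O(n^{k-1})$ terms.

Is the number of possible seeds really the number of terms that an efficient learner needs? The exponent $k-1$ comes from brute-force enumeration, and one might expect to improve it. For all that was known, $n^{0.01}$ terms could have sufficed for every fixed $k$.

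Earlier lower bounds for fixed $k$ deal with far smaller hypotheses. Alekhnovich et al.\ showed that it is NP-hard to learn 2-term DNF using any constant number of terms~\cite{ABFKP}. Khot and Saket extended this to weak learning~\cite{KS08}, and Ghoshal and Saket to functions of constantly many halfspaces~\cite{GS19}. Hardness of hypergraph coloring~\cite{KS14}, combined with the reduction of~\cite{PV88}, rules out $2^{(\log n)^{c}}$ terms for a small $c>0$, assuming that NP has no randomized quasipolynomial-time algorithms. Alekhnovich et al.\ also rule out hypotheses of any polynomial size, but there the number of terms in the target grows polynomially with $n$.

In this paper, we determine the exponent. For every $k\geq 2$ and $\gamma>0$, we prove that $k$-term DNF cannot be PAC-learned in polynomial time using $n^{k-1-\gamma}$ terms, unless $\mathrm{NP}=\mathrm{RP}$. In particular, 2-term DNF can be learned using $O(n)$ terms but not $n^{0.99}$ terms, and each further term in the target costs another factor of $n$. The hard targets are monotone, and the hypothesis may be any DNF.

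Our second result concerns running time. Hellerstein et al.\ proved a lower bound of $n^{\Omega(\log n)}$ for learning $\log n$-term DNF from equivalence queries with DNF hypotheses, and remarked that the Blum--Singh PAC algorithm therefore cannot be improved significantly. That conclusion needs a different argument. Their bound is information-theoretic, whereas if $\mathrm{P}=\mathrm{NP}$ the class is PAC-learnable in polynomial time using only $\log n$ terms. We prove the conclusion under a worst-case assumption: unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$, learning $\log n$-term DNF to error $1/n$ with DNF hypotheses takes time $n^{\Omega(\log n)}$. In the earlier time lower bounds that we know of for PAC-learning DNF, such as~\cite{KST,Var26}, the exponent is at most logarithmic in the number of terms. Ours is linear. Both of our results use subconstant error, and both are specific to DNF hypotheses.

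The proofs have two parts. The first is a distribution on examples. A positive example is made of $k-1$ independent pieces, each of which falsifies at most one term of the target. A hypothesis term that does not encode a solution to a hard constraint system either accepts too many negative examples, or survives each piece with probability at most about $1/n$. The second part supplies the constraint system. To obtain the exact exponent we need a PCP with perfect completeness and arbitrarily small amortized free bit complexity, as in H{\aa}stad's theorem on cliques~\cite{Has99}. It must also remain sound when the proof offers polylogarithmically many values at each location. We construct such a PCP of polynomial size, building on the tests of Samorodnitsky and Trevisan~\cite{ST00} and of H{\aa}stad and Khot~\cite{HK05}.

\section{Preliminaries}

A {\em term} is a conjunction of literals, and its {\em size} is the number of those literals. A {\em $k$-term DNF} is a disjunction of at most $k$ terms. For a partial Boolean function $f$, we write $\ds(f)$ for the least number of terms in a DNF that agrees with $f$ wherever $f$ is defined. For a term $T$, we write $f_T$ for the restriction of $f$ obtained by making the literals of $T$ true. If $\mathcal D$ is a distribution on $\{0,1\}^n\times\{0,1\}$, the {\em error} of $h$ on $\mathcal D$ is $\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The learning model is reviewed in Appendix~\ref{app:model}.

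A {\em constraint system} consists of variables over a finite alphabet and weighted constraints, with weights summing to 1. A constraint is given by a set of variables and the table of its satisfying assignments. The number of those variables is its {\em arity}. Suppose that each variable is given a list of values. A constraint is {\em list-satisfied} if it has a satisfying assignment in which every variable takes a value from its list.

Throughout, $\psi$ is a 3CNF formula of size $N$, and $N$ is large compared with all constants. Explicit distributions have rational probabilities, so they can be sampled exactly in expected polynomial time. We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

\section{Learning $k$-term DNF using seeds}

We first recall the upper bound, which is the algorithm of~\cite{BS90} in the formulation of~\cite{HKSS}. A {\em seed} of a partial function $f$ is a term $T$ such that some positive example of $f$ satisfies $T$, and $f_T$ is consistent with a single term.

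\begin{lemma}
If $f$ has a positive example and $\ds(f)\le k$, then $f$ has a seed of size at most $k-1$.
\end{lemma}

\begin{proof}
Take a term of a $k$-term DNF consistent with $f$. If all positive examples satisfy it, as they must when $k=1$, then the empty term is a seed. Otherwise, some positive example falsifies one of its literals $l$. Then $f_{\bar l}$ has a positive example and $\ds(f_{\bar l})\le k-1$. By induction $f_{\bar l}$ has a seed $T$ of size at most $k-2$, and $\bar l\wedge T$ is a seed of $f$.
\end{proof}

Given a sample, the seed covering method finds such a seed $T$ by exhaustive search. It adds to the hypothesis the conjunction of all literals common to the positive examples satisfying $T$. No negative example satisfies this conjunction. It then deletes those positive examples and repeats. No seed is used twice, so the result is a consistent DNF with at most $(2n+1)^{k-1}$ terms. By Occam's razor, this gives a PAC algorithm with running time $n^{O(k)}\poly(1/\epsilon,\log(1/\delta))$.

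\section{Examples that force many terms}
\label{sec:examples}

Both lower bounds use the following distribution. There are $L$ {\em positions}, and each position $v$ has a finite set $\Gamma_v$ of {\em labels}. A {\em labeling} $\lambda$ chooses $\lambda(v)\in\Gamma_v$ for every $v$. We are also given a family $\mathcal I$ of {\em items}, each of which is a labeling of some of the positions, and a distribution $\mathcal Z$ on subsets of $\mathcal I$.

For $k\ge2$, we create a Boolean variable $x_{\xi,j}$ for each item $\xi$ and each {\em color} $j\in[k]$. The distribution $\mathcal D_k$ produces a positive or a negative example, with probability $1/2$ each.

\begin{enumerate}
\item For a {\em positive example}, set all variables to 1 and perform $k-1$ independent rounds. In each round, choose a uniform position $v$ and a uniform coloring $\chi:\Gamma_v\to[k]$. For every item $\xi$ that is defined at $v$, set $x_{\xi,\chi(\xi(v))}$ to 0.
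\item For a {\em negative example}, draw a positive example and, independently, a set $Z\sim\mathcal Z$. Set $x_{\xi,j}$ to 0 for all $\xi\in Z$ and all $j\in[k]$.
\end{enumerate}

We may pad the examples with variables that are always 1. For $I\subseteq\mathcal I$, let
\[
\Lambda_v(I)=\{\xi(v): \xi\in I \text{ is defined at } v\}.
\]
Fix an integer $K\ge1$, and let $w=\lceil k\ln L\rceil$. Call $I$ {\em narrow} if $|\Lambda_v(I)|\le w$ for at least $K$ positions $v$.

\begin{lemma}[Coloring lemma]
\label{lem:color}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose there is a labeling $\lambda$ such that every $Z$ in the support of $\mathcal Z$ contains an item that agrees with $\lambda$. Then some monotone $k$-term DNF has error 0 on $\mathcal D_k$.
\item[(b)] Suppose that $\Pr_{Z\sim\mathcal Z}[Z\cap I=\emptyset]\ge\eta$ for every narrow $I$, where $0<\eta\le1$. Then every DNF with at most $\frac14(L/K)^{k-1}$ terms has error at least $\eta/8$ on $\mathcal D_k$.
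\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T_j$ be the conjunction of $x_{\xi,j}$ over all items $\xi$ that agree with $\lambda$. A round that chooses $v$ and $\chi$ can falsify only $T_{\chi(\lambda(v))}$. There are $k-1$ rounds, so every positive example satisfies $T_1\vee\dots\vee T_k$. Every negative example falsifies all of the $T_j$.

(b) For a term $T$, let $I(T)$ be the set of items $\xi$ such that some $x_{\xi,j}$ occurs unnegated in $T$. Call $T$ narrow if $I(T)$ is narrow. Say that $T$ {\em survives} a round if the round sets none of its unnegated variables to 0.

Suppose the round chooses $v$. For each $\sigma\in\Lambda_v(I(T))$, there is a color that $\chi(\sigma)$ must avoid if $T$ is to survive. Hence a term that is not narrow survives a round with probability at most
\[
\frac{K-1}{L}+\Bigl(1-\frac1k\Bigr)^{w}\le\frac KL .
\]
A random positive example therefore satisfies it with probability at most $(K/L)^{k-1}$.

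Let $h$ have at most $\frac14(L/K)^{k-1}$ terms. If $h$ accepts a random positive example with probability less than $1/2$, its error is at least $1/4$. Otherwise, by a union bound, a random positive example $x$ satisfies a narrow term of $h$ with probability at least $1/4$. Fix such an $x$ and such a term $T$. With probability at least $\eta$, the set $Z$ is disjoint from $I(T)$. In that case the negative example made from $x$ and $Z$ also satisfies $T$: its unnegated variables are untouched, and its negated variables remain 0. So $h$ accepts a random negative example with probability at least $\eta/4$.
\end{proof}

\section{Positions that are hard to label}
\label{sec:positions}

For Lemma~\ref{lem:color} to give the exponent $k-1$, both $K$ and the label sets must be much smaller than $L$. We obtain such positions from the following PCP, which is constructed in Section~\ref{sec:pcp}.

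\begin{theorem}
\label{thm:pcp}
For every integer $C\ge1$ there are a constant $q$ and a randomized polynomial-time reduction that maps $\psi$ to a constraint system and an integer $A$, with $2\le A\le(\log N)^{O(1)}$. The alphabet has size at most $A$, and each constraint has arity at most $q$ and at most $A$ satisfying assignments. Moreover:
\begin{enumerate}
\item If $\psi$ is satisfiable, some assignment satisfies all the constraints.
\item If not, then with probability at least $0.99$, for every choice of lists of size at most $\log^3N$, the list-satisfied constraints have total weight at most $A^{-C}$.
\end{enumerate}
\end{theorem}

We take a randomized product of this system, as in reductions to the clique problem~\cite{BS92,Zuc96}. Let $M$ be the number of constraints, let $t$ be the least integer with $A^t\ge\max(M,N)$, and set
\[
K=A^t,\qquad L=K^C .
\]
Both are polynomial in $N$. Each of the $L$ positions has $t$ {\em slots}, and each slot holds a constraint drawn independently according to the weights. A label of a position chooses a satisfying assignment for the constraint in each of its slots. These choices need not be consistent with one another. Thus $|\Gamma_v|\le K$. An assignment satisfying the whole system induces a labeling in the obvious way.

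A {\em star} consists of a {\em center} slot and, for each variable $z$ of the constraint in that slot, a {\em leaf} slot whose constraint also contains $z$. The slots need not be distinct. We write $v_0$ for the position of the center and $v_z$ for the position of the leaf for $z$. For $\sigma\in\Gamma_{v_0}$, let $\mathrm{ctr}_z(\sigma)$ be the value that $\sigma$ gives to $z$ in the center slot. For $\sigma\in\Gamma_{v_z}$, let $\mathrm{leaf}_z(\sigma)$ be the value that $\sigma$ gives to $z$ in its leaf slot. There are at most $(Lt)^{q+1}$ stars.

Given sets $\Lambda_v\subseteq\Gamma_v$, we say that a star {\em refutes} them if for every $\sigma\in\Lambda_{v_0}$ there is a $z$ with $\mathrm{ctr}_z(\sigma)\notin\mathrm{leaf}_z(\Lambda_{v_z})$.

\begin{lemma}
\label{lem:star}
If $\psi$ is unsatisfiable, then the following holds with probability at least $0.98$. For all $w\le\log^3N$ and all sets $\Lambda_v\subseteq\Gamma_v$, at least $K$ of which have size at most $w$, there is a refuting star all of whose positions $v$ have $|\Lambda_v|\le w$.
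\end{lemma}

\begin{proof}
Suppose that conclusion 2 of Theorem~\ref{thm:pcp} holds. Fix a set of constraints of weight at most $A^{-C}$. A given position draws all its constraints from this set with probability at most $A^{-Ct}=1/L$. The probability that $K$ positions do so is at most $\binom LK L^{-K}\le 1/K!$. There are at most $2^M\le2^K$ such sets. So with probability $1-o(1)$, every $K$ positions together hold a set of constraints of weight greater than $A^{-C}$. Suppose this holds too.

Call $v$ {\em short} if $|\Lambda_v|\le w$. For each variable $z$ that occurs in a slot of a short position, choose one such slot, say of position $v$. Give $z$ the list of values assigned to it in that slot by the labels in $\Lambda_v$. Give all other variables empty lists. All lists have size at most $w$, so some slot of a short position holds a constraint that is not list-satisfied. Take this slot as the center, and the slots chosen for its variables as the leaves. Every label of $v_0$ gives the center a satisfying assignment, which must use a value outside some list. So this star is refuting.
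\end{proof}

\section{The exponent $k-1$ cannot be improved}

\begin{theorem}
\label{thm:main}
For every $\gamma>0$ there are a constant $b$ and a randomized polynomial-time reduction that maps $\psi$ to a number $n\le\poly(N)$ and, for each $2\le k\le\log n$, a polynomial-time sampler for a distribution $\mathcal D_k$ on $\{0,1\}^n\times\{0,1\}$, such that:
\begin{enumerate}
\item If $\psi$ is satisfiable, some monotone $k$-term DNF has error 0 on $\mathcal D_k$.
\item If not, then with probability at least $0.98$, every DNF with at most $n^{(1-\gamma)(k-1)}$ terms has error at least $n^{-bk}$ on $\mathcal D_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the positions of Section~\ref{sec:positions} with $C=\lceil 4/\gamma\rceil$. The items are the pairs $(v,\sigma)$ with $\sigma\in\Gamma_v$, viewed as labelings of a single position. Let $n=K^{C+2}$. There are at most $kLK\le n$ Boolean variables, and we pad to exactly $n$. Note that $w=\lceil k\ln L\rceil=O(\log^2N)$, so Lemma~\ref{lem:star} applies.

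The distribution $\mathcal Z$ uses random subsets and their complements, in the manner of Lund and Yannakakis~\cite{LY94}. Choose a uniform star. For each variable $z$ of its center, choose an independent uniform subset $R_z$ of the alphabet. Let
\[
Z=\{(v_0,\sigma):\mathrm{ctr}_z(\sigma)\in R_z\text{ for all }z\}\ \cup\ \bigcup_z\{(v_z,\sigma):\mathrm{leaf}_z(\sigma)\notin R_z\}.
\]

Suppose $\psi$ is satisfiable. Take an assignment satisfying the constraint system, and let $\lambda$ be the induced labeling. If the value of every $z$ lies in $R_z$, then $(v_0,\lambda(v_0))\in Z$. Otherwise $(v_z,\lambda(v_z))\in Z$ for some $z$. So Lemma~\ref{lem:color}(a) applies.

Suppose $\psi$ is unsatisfiable and the conclusion of Lemma~\ref{lem:star} holds. Let $I$ be narrow, let $\Lambda_v=\Lambda_v(I)$, and consider the star given by that lemma. It is chosen with probability at least $(Lt)^{-(q+1)}$. For each $\sigma\in\Lambda_{v_0}$, fix a variable $z(\sigma)$ witnessing the refutation. Then $Z\cap I=\emptyset$ provided that
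\[
\mathrm{leaf}_z(\Lambda_{v_z})\subseteq R_z\ \text{ for all }z,
\qquad
\mathrm{ctr}_{z(\sigma)}(\sigma)\notin R_{z(\sigma)}\ \text{ for all }\sigma\in\Lambda_{v_0}.
\]
These conditions prescribe at most $(q+1)w$ of the random bits defining the sets $R_z$. By the choice of $z(\sigma)$, no two prescriptions conflict. So Lemma~\ref{lem:color}(b) applies with
\[
\eta=(Lt\,2^{w})^{-(q+1)} .
\]
Since $2^w\le 2L^k$, we have $\eta/8\ge n^{-bk}$ for a constant $b$. Finally,
\[
\tfrac14(L/K)^{k-1}\ge K^{(C-2)(k-1)}=n^{\frac{C-2}{C+2}(k-1)}\ge n^{(1-\gamma)(k-1)}. \qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:main}
Fix $k\ge2$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm PAC-learns monotone $k$-term DNF using DNF hypotheses with at most $n^{k-1-\gamma}$ terms.
\item[(b)] It is NP-hard, under randomized reductions, to distinguish samples consistent with a $k$-term DNF from samples consistent with no DNF of at most $n^{k-1-\gamma}$ terms.
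\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma/(k-1)$ in place of $\gamma$. Part (a) follows by running the learner with $\epsilon=n^{-bk}/2$ and testing its output, as described in Appendix~\ref{app:model}. For (b), draw $\lceil 2n^{k+bk}\rceil$ examples from $\mathcal D_k$. The DNFs in question compute at most $4^{n^k}$ functions. If each has error at least $n^{-bk}$, the probability that one of them is consistent with the sample is at most $4^{n^k}\exp(-2n^k)=o(1)$.
\end{proof}

\section{PAC-learning $\log n$-term DNF takes time $n^{\Omega(\log n)}$}

Theorem~\ref{thm:main} allows $k=\log n$, but its error bound is $n^{-\Theta(k)}$. It therefore says nothing about a learner whose hypotheses grow polynomially with $1/\epsilon$. With a different choice of items, the error bound no longer depends on $k$. The price is a constant factor in the exponent, which we have not tried to optimize.

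\begin{theorem}
\label{thm:time}
There are an absolute constant $c>0$ and a reduction as in Theorem~\ref{thm:main}, with conclusion 2 replaced by the following. If $\psi$ is unsatisfiable, then with probability at least $0.98$, every DNF with at most $n^{c(k-1)}$ terms has error at least $2/n$ on $\mathcal D_k$.
\end{theorem}

\begin{proof}
Use the positions of Section~\ref{sec:positions} with $C=2$. Since $t\le K$, there are at most $K^{3(q+1)}$ stars. For each star, create an item for every labeling $\xi$ of its positions such that
\[
\mathrm{ctr}_z(\xi(v_0))=\mathrm{leaf}_z(\xi(v_z))\quad\text{for all }z .
\]
Items created for different stars are regarded as distinct. Each star has at most $K^{q+1}$ items, so we can pad the number of Boolean variables to $n=K^{4q+5}$. Again $w=O(\log^2N)$. Let $Z$ be the set of all items of a uniformly random star.

If $\psi$ is satisfiable, the induced labeling restricts to an item of every star, so Lemma~\ref{lem:color}(a) applies.

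Suppose the conclusion of Lemma~\ref{lem:star} holds, and let $I$ be narrow. Some star refutes the sets $\Lambda_v(I)$. If $I$ contained an item $\xi$ of this star, then $\xi(v_0)\in\Lambda_{v_0}(I)$ would satisfy $\mathrm{ctr}_z(\xi(v_0))\in\mathrm{leaf}_z(\Lambda_{v_z}(I))$ for all $z$, a contradiction. So Lemma~\ref{lem:color}(b) applies with $\eta=K^{-3(q+1)}$. We have $\eta/8\ge2/n$ and $\frac14K^{k-1}\ge K^{(k-1)/2}$, so we may take $c=1/(8q+10)$.
\end{proof}

A learner cannot write down more terms than it takes steps. Taking $k=\lfloor\log n\rfloor$ and applying the argument of Appendix~\ref{app:model} gives the following.

\begin{corollary}
\label{cor:time}
There is a constant $c'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$, no algorithm PAC-learns monotone $\log n$-term DNF to error $1/n$ in time $n^{c'\log n}$ using DNF hypotheses.
\end{corollary}

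With membership and equivalence queries, $\log n$-term DNF can be learned in polynomial time using DNF hypotheses~\cite{BR95,Bsh97}, and equivalence queries can be simulated by random examples~\cite{Ang88}. So, under the assumption of Corollary~\ref{cor:time}, membership queries reduce the time needed for this PAC problem from $n^{\Theta(\log n)}$ to $\poly(n)$. For unrestricted DNF, by contrast, proper PAC-learning remains NP-hard with membership queries~\cite{Fel09}.

\section{A PCP with few accepting answers}
\label{sec:pcp}

In this section we prove Theorem~\ref{thm:pcp}. The verifier reuses a few random functions in many queries, as in~\cite{ST00}, and uses products of functions to obtain perfect completeness, as in~\cite{HK05}. We analyze it by isolating one query, following H{\aa}stad and Wigderson~\cite{HW03}. Like Chan~\cite{Cha16}, we show that its answers are almost uniform when $\psi$ is unsatisfiable. Our alphabet has polylogarithmic size, which makes the long code too long. We use the low-degree long code~\cite{BGH+15,DG13} instead.

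That code needs label sets defined by low-degree equations. The next lemma provides them, at the cost of a third layer of questions. Its proof is in Appendix~\ref{app:game}. A {\em coordinate map} outputs a fixed list of the coordinates of its input.

\begin{lemma}
\label{lem:game}
For all constants $\alpha\in(0,1)$ and $c_0>0$, a randomized polynomial-time reduction maps $\psi$ to an explicit distribution on chains $(U,\pi,V,\pi',W)$, with the following properties. The questions $U,V,W$ come from three disjoint sets, and $V$ determines $U$ and $\pi$. For some $d_1,d_2,d_3\le\log^\alpha N$, the answers to $U$ range over $\{0,1\}^{d_1}$, and the answers to $V$ range over $\{0,1\}^{d_2}$. The answers to $W$ range over a nonempty set $\Sigma_W\subseteq\{0,1\}^{d_3}$, given as the set of satisfying assignments of a 3CNF. Both $\pi$ and $\pi'$ are coordinate maps.

Say that a choice of answers $\mu$ {\em passes} a chain if $\pi'(\mu(W))=\mu(V)$ and $\pi(\mu(V))=\mu(U)$. If $\psi$ is satisfiable, some $\mu$ passes every chain. If not, then with probability at least $0.99$, every $\mu$ passes a random chain with probability at most $\log^{-c_0}N$.
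\end{lemma}

Let $p$ be a prime. For $\Sigma\subseteq\{0,1\}^d$, let $\cP_i(\Sigma)$ be the space of functions $\Sigma\to\F_p$ given by polynomials of degree at most $i$. For a linear functional $\beta$ defined on $\cP_{2i}(\Sigma)$, let $\rk_i(\beta)$ be the rank of the bilinear form $(H,H')\mapsto\beta(HH')$ on $\cP_i(\Sigma)$. The next lemma is a Boolean analogue of the flat extension theorem~\cite{CF96}; Khot and Saket use a related low-rank decoding~\cite{KS14}. We prove it in Appendix~\ref{app:rank}.

\begin{lemma}
\label{lem:rank}
Let $\Sigma$ be the set of satisfying assignments of a 3CNF. Let $D_0\ge3$, $r\ge0$ and $i\ge D_0+r$. If $\rk_i(\beta)\le r$, then on $\cP_{D_0}(\Sigma)$ the functional $\beta$ is a linear combination of evaluations at no more than $r$ points of $\Sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pcp}]
Let $p$ be a prime with $\log^6N\le p\le2\log^6N$, and set
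\[
a=10(C+2),\quad q=a^4,\quad r=2q,\quad D_0=2r,\quad D=3r,\quad A=p^{5a^3}.
\]
Apply Lemma~\ref{lem:game} with $\alpha=1/(4D)$ and $c_0=12q+7$.

\medskip\noindent{\bf The verifier.}
The proof consists of a table $B_W:\cP_{2D}(\Sigma_W)\to\F_p$ for each $W$. We store one variable for each coset of the constant functions, and read the table so that $B_W(Q+u)=B_W(Q)+u$ for all $u\in\F_p$.

All indices below range over $[a]$. The verifier draws $U$. Given $U$, it draws independent questions $V_i$, which come with maps $\pi_i$. Given $V_i$, it draws independent pairs $(\pi'_{ij},W_{ij})$. All these draws follow the conditional distributions of the chain. It then chooses independent uniform functions
\[
F_{jlm}\in\cP_{D_0}(\{0,1\}^{d_1}),\qquad F'_{ilm}\in\cP_{D_0}(\{0,1\}^{d_2}),
\]
\[
G_{ijm}\in\cP_{2D}(\Sigma_{W_{ij}}),\qquad H_{ijm},\,H'_{ijl}\in\cP_{D}(\Sigma_{W_{ij}}).
\]
Each function omits one of the four indices $i,j,l,m$. The verifier reads the $q$ values
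\[
\mathrm{ans}_{ijlm}=B_{W_{ij}}\bigl(F_{jlm}\circ\pi_i\circ\pi'_{ij}+F'_{ilm}\circ\pi'_{ij}+G_{ijm}+H_{ijm}H'_{ijl}\bigr).
\]
It accepts if there are $5a^3$ field elements $f_{jlm},f'_{ilm},g_{ijm},h_{ijm},h'_{ijl}$ such that
\[
\mathrm{ans}_{ijlm}=f_{jlm}+f'_{ilm}+g_{ijm}+h_{ijm}h'_{ijl}\quad\text{for all }i,j,l,m.
\]

Each outcome of the random choices gives one constraint, with arity at most $q$ and at most $A$ satisfying assignments. Each function space has dimension at most $(1+\log^\alpha N)^{2D}=O(\sqrt{\log N})$, and hence has $N^{o(1)}$ elements. So the system can be written down in polynomial time.

If $\mu$ passes every chain, set $B_W(Q)=Q(\mu(W))$. The verifier then accepts, as witnessed by $f_{jlm}=F_{jlm}(\mu(U))$, $f'_{ilm}=F'_{ilm}(\mu(V_i))$, and the values of the other functions at $\mu(W_{ij})$.

From now on suppose that every $\mu$ passes with probability at most $\log^{-c_0}N$, and fix any tables. Let $\omega$ be a primitive complex $p$th root of unity. We will show that
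\begin{equation}
\label{eq:bias}
\bigl|\E\,\omega^{\langle s,\mathrm{ans}\rangle}\bigr|\le p^{-q}\qquad\text{for every nonzero } s\in\F_p^{q}.
\end{equation}

\medskip\noindent{\bf Isolating one query.}
By symmetry we may assume $s_{1111}\ne0$. We omit subscripts that consist entirely of 1's, so $(U,\pi,V,\pi',W)$ is a random chain. Let $b_W(Q)=\omega^{s_{1111}B_W(Q)}$. Condition on all choices other than $F,F',G,H,H'$. Then
\[
\omega^{\langle s,\mathrm{ans}\rangle}=b_W\bigl(F\circ\pi\circ\pi'+F'\circ\pi'+G+HH'\bigr)\;Y(F)\,Y'(F')\,X(G,H)\,X'(H').
\]
Here $Y$ collects the factors with $i\ne1$, and $Y'$ those with $i=1$, $j\ne1$. Likewise $X$ collects those with $i=j=1$, $l\ne1$, and $X'$ those with $i=j=l=1$, $m\ne1$. All four functions have modulus 1.

Expand $b_W(Q)=\sum_\beta\hat b_W(\beta)\omega^{\beta(Q)}$, where $\beta$ ranges over the linear functionals on $\cP_{2D}(\Sigma_W)$. Because $B_W(Q+u)=B_W(Q)+u$, we have $\hat b_W(\beta)=0$ unless $\beta(1)=s_{1111}$. Define the functionals $\beta_V(F')=\beta(F'\circ\pi')$ and $\beta_U(F)=\beta_V(F\circ\pi)$. For functionals $\zeta,\zeta',\beta$ on the respective spaces, let
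\[
y(\zeta)=\E_F Y(F)\omega^{\zeta(F)},\quad
y'(\zeta')=\E_{F'}Y'(F')\omega^{\zeta'(F')},\quad
x_H(\beta)=\E_G X(G,H)\omega^{\beta(G)}.
\]
By Parseval's identity, each of $|\hat b_W|^2$, $|y|^2$, $|y'|^2$ and $|x_H|^2$ sums to 1. The conditional expectation of $\omega^{\langle s,\mathrm{ans}\rangle}$ is
\begin{equation}
\label{eq:expand}
\sum_\beta\hat b_W(\beta)\,y(\beta_U)\,y'(\beta_V)\,\E_{H,H'}\bigl[x_H(\beta)X'(H')\omega^{\beta(HH')}\bigr].
\end{equation}
If $H''$ is an independent copy of $H'$, then
\[
\E_H\Bigl|\E_{H'}X'(H')\omega^{\beta(HH')}\Bigr|^2\le\Pr_{H',H''}\bigl[\beta(H(H'-H''))=0\text{ for all }H\bigr]=p^{-\rk_D(\beta)} .
\]
By Cauchy--Schwarz, the last factor in~\eqref{eq:expand} has modulus at most $(\E_H|x_H(\beta)|^2)^{1/2}p^{-\rk_D(\beta)/2}$. We apply Cauchy--Schwarz again to the sum over $\beta$, and then average over the remaining choices. This gives
\begin{equation}
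\label{eq:cs}
\bigl|\E\,\omega^{\langle s,\mathrm{ans}\rangle}\bigr|^2
\le\E\sum_\beta|\hat b_W(\beta)|^2|y(\beta_U)|^2|y'(\beta_V)|^2p^{-\rk_D(\beta)}
\le p^{-r-1}+\Theta,
\end{equation}
where
\[
\Theta=\E\sum_{\beta:\ \rk_D(\beta)\le r}|\hat b_W(\beta)|^2\,|y(\beta_U)|^2\,|y'(\beta_V)|^2 .
\]

\medskip\noindent{\bf Decoding.}
Polynomials of degree $D_0=2r$ can interpolate any values on $2r$ points of a Boolean cube. So a functional on $\cP_{D_0}(\{0,1\}^d)$ has at most one expression as a combination of at most $r$ distinct evaluations with nonzero coefficients. When there is one, call its set of points the {\em support} of the functional. For each $\beta$ with $\rk_D(\beta)\le r$, fix a set $\Omega(\beta)\subseteq\Sigma_W$ of at most $r$ points as in Lemma~\ref{lem:rank}.

Let $\mathbf F$ be the collection of all the $F_{jlm}$ other than $F$. It is independent of the chain. The function $Y$ can be sampled knowing only $(U,\mathbf F)$. The function $Y'$ can be sampled knowing only $(V,\mathbf F)$, since $V$ determines $\pi$. Given the chain and $\mathbf F$, these two samples are independent. We now define random answers. Draw $\mathbf F$ once, and then treat the questions independently, as follows.
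\begin{itemize}
\item For $U$, sample $Y$, draw $\zeta$ with probability $|y(\zeta)|^2$, and answer with a uniform point of the support of $\zeta$.
\item For $V$, sample $Y'$, draw $\zeta'$ with probability $|y'(\zeta')|^2$, and answer with a uniform point of the support of $\zeta'$.
\item For $W$, draw $\beta$ with probability $|\hat b_W(\beta)|^2$, and answer with a uniform point of $\Omega(\beta)$.
\end{itemize}
If the required set is undefined or empty, answer arbitrarily.

On a random chain, the probability that $\rk_D(\beta)\le r$, $\zeta'=\beta_V$ and $\zeta=\beta_U$ is exactly $\Theta$. Suppose this happens. Coordinate maps do not increase degree. So $\beta_V$ has a support $\Omega_V\subseteq\pi'(\Omega(\beta))$, and $\beta_U$ has a support $\Omega_U\subseteq\pi(\Omega_V)$. Since $\beta_U(1)=s_{1111}\neq0$, the set $\Omega_U$ is not empty. Any point of $\Omega_U$ has a preimage in $\Omega_V$, which in turn has a preimage in $\Omega(\beta)$. These three points are the answers with probability at least $r^{-3}$. Therefore
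\[
\Theta\le r^3\log^{-c_0}N\le p^{-2q-1}.
\]
Together with~\eqref{eq:cs} and $r=2q$, this proves~\eqref{eq:bias}.

\medskip\noindent{\bf Lists.}
By~\eqref{eq:bias} and Fourier inversion, the vector $\mathrm{ans}$ takes any given value with probability at most $2p^{-q}$. So every assignment satisfies constraints of weight at most $2Ap^{-q}$. Now take lists of size at most $\log^3N\le\sqrt p$, and give each variable with a nonempty list an independent uniform value from it. A list-satisfied constraint is satisfied with probability at least $p^{-q/2}$. The list-satisfied constraints therefore have weight at most
\[
2Ap^{-q/2}=2A^{1-a/10}=2A^{-C-1}\le A^{-C}. \qedhere
\]
\end{proof}

\bigskip
{\noindent\bf\LARGE Appendices}
\appendix

\section{The learning model}
\label{app:model}

A PAC algorithm for $k$-term DNF receives $\epsilon,\delta>0$ and independent examples from a distribution $\mathcal D$ on which some $k$-term DNF has error 0. With probability at least $1-\delta$, it must output a hypothesis with error at most $\epsilon$ on $\mathcal D$. It runs in {\em polynomial time} if its time is polynomial in $n$, $1/\epsilon$ and $1/\delta$. It {\em uses $S(n)$ terms} if, for all $\epsilon$ and $\delta$, its output is a DNF with at most $S(n)$ terms.

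Consider a reduction as in Theorem~\ref{thm:main} or~\ref{thm:time}, in which unsatisfiability forces every DNF with at most $S$ terms to have error at least $2\epsilon$. Suppose that a learner, given this $\epsilon$ and $\delta=1/10$, takes at most $\tau$ steps and outputs at most $S$ terms. Run it on $\mathcal D_k$ for $\tau$ steps, and reject unless it outputs a DNF with at most $S$ terms. Estimate the error of this DNF from $O(1/\epsilon^2)$ fresh examples, and accept if the estimate is at most $3\epsilon/2$. This decides 3SAT with bounded error in time $\poly(N,\tau,1/\epsilon)$. If that time is polynomial, then $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$ by self-reducibility.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:game}}
\label{app:game}

A {\em projection game} is a distribution on the edges of a bipartite multigraph, with a constraint on each edge. For each answer at the left endpoint, the constraint accepts at most one answer at the right endpoint. The {\em value} is the largest probability with which a choice of answers satisfies a random edge. We use three published results.

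\begin{fact}[\cite{MR10}; see also Theorem 1.2 of~\cite{DM11}]
\label{fact:mr}
There is an absolute constant $c_1$ such that the following holds for every sufficiently small constant $\theta>0$, with $\varepsilon=\log^{-\theta}N$. In polynomial time, $\psi$ can be mapped to a projection game whose answers have at most $\varepsilon^{-c_1}$ bits, and whose constraints are functions from left answers to right answers. The value is 1 if $\psi$ is satisfiable, and at most $\varepsilon$ otherwise.
\end{fact}

\begin{fact}[\cite{DS14}]
\label{fact:ds}
If a projection game has value at most $\rho\le 1$, then its $u$-fold parallel repetition has value at most $\bigl(2\sqrt\rho/(1+\rho)\bigr)^{u/2}$.
\end{fact}

This bound is at most $(4\rho)^{u/4}$, and also at most $\exp(-(1-\rho)^2u/16)$.

\begin{fact}[Assignment testers~\cite{Din07}]
\label{fact:at}
There are a constant $\kappa>0$ and a polynomial-time algorithm that maps a satisfiable circuit with input $\sigma\in\{0,1\}^d$ to a 3CNF $\phi(\sigma,z)$ with the following properties. If the circuit accepts $\sigma$, then some $z$ satisfies $\phi(\sigma,z)$. Otherwise, every $z$ falsifies at least a $\kappa/d$ fraction of the clauses.
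\end{fact}

(Dinur's tester uses binary constraints over a constant alphabet, and rejects in proportion to the relative distance from $\sigma$ to the accepted strings. That distance is at least $1/d$, and converting to a 3CNF changes only $\kappa$.)

\medskip\noindent{\bf Step 1: making the projections coordinate maps.}
Start from the game of Fact~\ref{fact:mr}, with $\theta$ to be chosen below, and let $b$ be the number of bits in an answer. Let $\Delta=\lceil\varepsilon^{-2}(b+\ln(1/\varepsilon))\rceil$. A {\em bundle} is the left endpoint of a random edge, together with $\Delta$ independent random edges at that vertex.

Suppose the value is at most $\varepsilon$, and fix the answers on the right. By Hoeffding's inequality and a union bound, except with probability $\varepsilon$, no left answer does more than $\varepsilon$ better on the bundle than on a random edge at its vertex. So the best left answer satisfies at most a $3\varepsilon$ fraction of the bundle in expectation.

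Now draw $\lceil\varepsilon^{-2}(bR+5)\rceil$ independent bundles, where $R$ is the number of right vertices, and make them the left vertices of a new game. By Hoeffding's inequality and a union bound over the $2^{bR}$ choices of right answers, the new game has value at most $4\varepsilon$ with probability at least $0.99$. If the old game has value 1, so does the new one. Write each left answer as the concatenation of its $\Delta$ projections. The projections then become coordinate maps.

Repeat this game $\nu$ times in parallel, where the constant $\nu$ is chosen so that $(16\varepsilon)^{\nu/4}\le\frac12\log^{-c_0}N$. Call the result $\mathcal G$. By Fact~\ref{fact:ds}, if $\psi$ is unsatisfiable then $\mathcal G$ has value at most $\frac12\log^{-c_0}N$ with probability at least $0.99$. Each left vertex $P$ of $\mathcal G$ has an explicit nonempty set of {\em valid} answers in $\{0,1\}^d$, where $d=\nu\Delta b$. Right answers have $d_1=\nu b$ bits. We have $\log^\theta N\le d\le(\log N)^{O(\theta)}$, and we choose $\theta$ so that $4d^5\le\log^\alpha N$.

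\medskip\noindent{\bf Step 2: checking validity.}
The valid answers of $P$ are recognized by a circuit of size $2^{O(d)}$. Let $\phi_P(\sigma,z)$ be the 3CNF that Fact~\ref{fact:at} gives for this circuit, with exactly three variable occurrences in each clause. Let $u=d^4$.

To draw a chain, choose a random edge $e=(P,U)$ of $\mathcal G$ and $u$ independent uniform variable occurrences in $\phi_P$. Let $V$ consist of $e$ and the $u$ chosen variables. Let $W$ consist of $P$ and the $u$ clauses containing the chosen occurrences.

An answer to $W$ is a string $\sigma\in\{0,1\}^d$, not necessarily valid, followed by three bits for each of the $u$ clauses. Each triple must satisfy its clause, and must agree with $\sigma$ on occurrences of input variables. These conditions form a 3CNF, and they define $\Sigma_W$. This set is nonempty because $P$ has a valid answer. The map $\pi'$ keeps $\sigma$ and the bits of the $u$ chosen occurrences. The map $\pi$ applies the projection of $e$ to $\sigma$. Thus $d_2=d+u$ and $d_3=d+3u$, and there are $\poly(N)\,2^{O(d^5)}=\poly(N)$ chains.

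If $\psi$ is satisfiable, take answers satisfying $\mathcal G$, and extend the answer of each $P$ to a satisfying assignment of $\phi_P$. The induced answers pass every chain.

Now suppose $\mathcal G$ has value at most $\frac12\log^{-c_0}N$, and fix $\mu$. Let $\sigma(W)$ be the first $d$ bits of $\mu(W)$. There are two ways to pass.

\medskip{\bf Case 1:} $\sigma(W)$ is valid for $P$. Given $P$, the question $W$ is independent of $e$. So $\sigma(W)$, replaced by an arbitrary valid answer when it is invalid, is a randomized left strategy for $\mathcal G$. If the chain is passed, then $\sigma(W)$ projects to $\mu(U)$ along $e$. This case therefore has probability at most $\frac12\log^{-c_0}N$.

\medskip{\bf Case 2:} $\sigma(W)$ is invalid. Fix $e$ and an invalid $\sigma$, and consider the following projection game. Choose a uniform variable occurrence in $\phi_P$. The left player receives its clause, and must give three bits that satisfy the clause and agree with $\sigma$ on input variables. The right player receives its variable, and must give the same bit as the left player gives to that occurrence.

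The right player's answers define an assignment $z$ to the auxiliary variables. On any clause falsified by $(\sigma,z)$, a legal left answer must differ from $z$ at some occurrence. So the value is at most $1-\kappa/(3d)$. By Fact~\ref{fact:ds}, the $u$-fold repetition has value $\exp(-\Omega(d^2))$.

With $e$ fixed, $\mu$ gives a pair of strategies for this repeated game, and they win whenever $\sigma(W)=\sigma$ and the chain is passed. Summing over $\sigma$ and averaging over $e$, this case has probability at most $2^d\exp(-\Omega(d^2))\le\frac12\log^{-c_0}N$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

We use induction on $r$. Let $z_1,\dots,z_d$ be the coordinate functions on $\Sigma$. For each $j$, define
\[
\beta_{j,1}(H)=\beta(z_jH),\qquad \beta_{j,0}(H)=\beta((1-z_j)H),
\]
so that $\beta=\beta_{j,0}+\beta_{j,1}$ on $\cP_{2i-2}(\Sigma)$. Let $r_{j,0}=\rk_{i-1}(\beta_{j,0})$ and $r_{j,1}=\rk_{i-1}(\beta_{j,1})$.

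Consider the map $(H_0,H_1)\mapsto(1-z_j)H_0+z_jH_1$ from $\cP_{i-1}(\Sigma)^2$ to $\cP_i(\Sigma)$. Since $z_j^2=z_j$, it pulls back the bilinear form of $\beta$ to the direct sum of the forms of $\beta_{j,0}$ and $\beta_{j,1}$. Hence $r_{j,0}+r_{j,1}\le r$.

Suppose that $r_{j,0}$ and $r_{j,1}$ are both positive for some $j$. Then both are at most $r-1$, and the induction hypothesis applies to $\beta_{j,0}$ and $\beta_{j,1}$ with $i-1$ in place of $i$. On $\cP_{D_0}(\Sigma)$, it expresses their sum using at most $r_{j,0}+r_{j,1}\le r$ evaluations.

Otherwise, as always happens when $r=0$, for each $j$ there is a bit $\sigma_j$ such that $\beta((z_j-\sigma_j)H)=0$ for all $H\in\cP_{i-1}(\Sigma)$. Every formal polynomial $Q$ of degree at most $i$ can be written as $Q(\sigma)+\sum_j(z_j-\sigma_j)Q_j$ with $\deg Q_j\le i-1$. Therefore
\[
\beta(Q)=\beta(1)\,Q(\sigma).
\]
If $\beta(1)=0$, no evaluations are needed. If $\beta(1)\ne0$, then $r\ge1$, and it remains to check that $\sigma\in\Sigma$. For each clause defining $\Sigma$, let $Q$ be the polynomial of degree at most 3 that is 1 where the clause is false and 0 where it is true. It vanishes on $\Sigma$, so $\beta(Q)=0$, and hence $Q(\sigma)=0$. Thus $\sigma$ satisfies every clause. \qed

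\end{document}
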